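# The Price of Curvature in Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware zeroth-order (ZO) optimizers learn a preconditioner from loss values. We determine, up to logarithmic factors, what this costs and what it can gain. Let the parameters form an $n\times m$ matrix, and let the Hessian and the Fisher matrix be comparable to an unknown $I_m\otimes\Gamma$ with $1\le\lambda_i(\Gamma)\le\Lambda_i$. Allow $K$ forward passes on each data sample. We prove that the minimax number of forward passes needed to reach excess loss $\varepsilon$ is

$$
\widetilde\Theta\left(\min_{1\le r\le n}\left\{\frac{nr^2}{K}+\frac{m^2n}{\varepsilon}\Big(n+\sum_{i>r}\Lambda_i\Big)\right\}\right).
$$

A damped low-rank block-diagonal preconditioner attains this bound with $O(nr)$ extra memory. The lower bound holds for all adaptive algorithms, already for least squares. In dimension $d$, with condition number $\kappa$ and no block structure, the complexity is $\widetilde\Theta(\min\{\kappa d^2/\varepsilon,\ d^3/K+d^2/\varepsilon\})$. With known curvature it is $\widetilde\Theta(d^2/\varepsilon)$.

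## 1 Introduction

ZO optimizers such as MeZO [1] fine-tune large language models (LLMs) with little more memory than inference, but they converge slowly on ill-conditioned losses. Recent methods therefore adapt the perturbation distribution to the curvature [2, 3]. In particular, LOREN, due to Seung, Lee and Ko [3], samples with covariance $I_m\otimes(\rho I+aa^\top)^{-1}$ and learns the vector $a$. It combines six forward passes per minibatch through a REINFORCE leave-one-out (RLOO) baseline.

Two questions about this approach have remained open. First, does learning curvature save forward passes once the learning is paid for? The guarantee in [3] scales with $\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$, where $\Sigma$ is the sampling covariance, so it is best for isotropic sampling. Second, are low rank, shared blocks and several passes per sample the right design, or could a different algorithm do much better?

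We answer both questions for strongly convex problems that are well conditioned in an unknown metric. The answer rests on three ideas.

(i) The $K$ loss values behind an RLOO gradient also give an unbiased estimate of the Fisher matrix. The leading term of its variance falls as $K^{-2}$.

(ii) Repeatedly halving the damping turns these estimates into a low-rank preconditioner, at a cost that is polylogarithmic in the condition number.

(iii) An optimizer makes fast progress only if its queries nearly avoid the sharp directions. Gaussian integration by parts bounds the number of such query directions that any adaptive algorithm can find.

Our contributions are as follows.

- We characterize the minimax query complexity for every eigenvalue envelope $\Lambda$, every number of blocks $m$ and every $K\ge2$ (Theorem 5.2). Removing the top $r$ eigenvalues from the cost of training takes $\widetilde\Theta(nr^2/K)$ forward passes.
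- We show that damped low-rank preconditioning, with a suitable rank, is minimax optimal among all ZO algorithms up to logarithms.
- We prove a lower bound that is cubic in the dimension for two-point least squares at constant accuracy. Taking $K\le d$ passes per sample reduces the *total* number of passes by a factor $\widetilde\Theta(K)$. No such gain exists when the curvature is known.
- We show that block sharing makes unknown curvature as cheap as known curvature whenever $n\le m^2K/\varepsilon$.

## 2 Related Work

**Lower Bounds for Stochastic ZO Optimization.** Duchi et al. [4] obtain minimax rates for Lipschitz convex losses with several evaluations per sample. In the Euclidean setting, their total query count does not improve with $K$. Schmidt-Hieber and Koolen [5] study regression with two queries per sample and isotropic design, which corresponds to our term $d^2/\varepsilon$. The geometry is known in both lower bounds. Hong, Lee and Yu [6] give Hessian-dependent rates under independent evaluation noise. Their rates are asymptotic, and the cost of learning the Hessian vanishes in the limit. Braverman et al. [7] prove lower bounds for ill-conditioned regression from exact gradients of the full objective. To our knowledge, no earlier ZO lower bound captures the trade-off between rank, spectrum and $K$.

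**Preconditioned ZO Methods.** Hessian-aware sampling is analyzed by Ye et al. [8] and, through evolution strategies, by Ye [9]. Yue et al. [10] give spectrum-dependent upper bounds. These analyses use exact values of the full objective. HiZOO [2] and LOREN [3] work with samples. We take the block structure, the damping and the use of RLOO [11] from LOREN, but we learn the preconditioner by a different rule.

**Multiple Evaluations and Covariance Estimation.** Lin, Song and Xu [12] compare query allocations for two isotropic estimators. For the usual averaged estimator, their bounds favor one direction per step. The $K^{-2}$ effect in covariance estimation is due to Azizyan, Krishnamurthy and Singh [13], and Proposition 3.4 is an RLOO version of their estimator. Their lower bounds concern covariance estimation from nonadaptive random projections. They do not apply to an optimizer, which chooses its queries adaptively and need not estimate a covariance. Our sketch follows randomized Nyström preconditioning [14].

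**Proof Techniques.** Integrating by parts against a prior and a score underlies the van Trees inequality [15] and score attacks in privacy [16]. We apply it to a vector field built from the optimizer's own information matrix. We control the score by a self-normalized potential in the style of Lai and Wei [17].

## 3 Preliminaries

### 3.1 Notations

Parameters are matrices $X\in\mathbb R^{n\times m}$, identified with vectors of dimension $d=mn$ by stacking columns. The case $m=1$ imposes no block structure. We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and $\langle U,V\rangle_\Gamma=\operatorname{tr}(U^\top\Gamma V)$, with norms $\|\cdot\|_F$ and $\|\cdot\|_\Gamma$. Thus $\|\cdot\|_\Gamma^2$ is the quadratic form of $I_m\otimes\Gamma$. An unmarked norm is the Euclidean or operator norm.

Fix $\beta\ge12$. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences. A tilde hides powers of $\log(n\Lambda_1/\varepsilon)$. Throughout, $K\ge2$ and $0<\varepsilon\le1/48$.

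### 3.2 Oracle and Problem Class

We minimize $f(X)=\mathbb E\,\ell(X;\xi)$ and write $\Delta(X)=f(X)-\min f$.

**Definition 3.1 ($K$-pass algorithm).** Let $\xi_1,\xi_2,\ldots$ be hidden i.i.d. samples. A query $(X,i)$ returns $\ell(X;\xi_i)$ exactly. A $K$-pass algorithm is a randomized adaptive algorithm that uses each index $i$ at most $K$ times.

Query points are unrestricted, and samples may be revisited in any order. Evaluating a minibatch average counts as one query for each of its samples.

**Definition 3.2 (Problem class).** Let $\Lambda_1\ge\dots\ge\Lambda_n\ge1$. A problem belongs to $\mathcal P(\Lambda)$ if there is a symmetric $\Gamma$, with decreasing eigenvalues $1\le\lambda_i(\Gamma)\le\Lambda_i$, such that the following hold for all $X,U$.

- **(A1)** $\beta^{-1}\|U\|_\Gamma^2\le\nabla^2f(X)[U,U]\le\beta\|U\|_\Gamma^2$, and $\Delta(0)\le1$.
- **(A2)** $\mathbb E\langle\nabla\ell(X;\xi),U\rangle^2\le\beta(1+\Delta(X))\|U\|_\Gamma^2$.
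- **(A3)** $\mathbb E\langle\nabla\ell(0;\xi),U\rangle^2\ge\beta^{-1}\|U\|_\Gamma^2$, and $\|\langle\nabla\ell(0;\xi),U\rangle\|_{L^j}\le\beta j\|U\|_\Gamma$ for all $j\ge1$.
- **(A4)** $\nabla\ell(\cdot;\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb EL(\xi)^2\le(\beta d\Lambda_1)^2$.

Conditions (A1)–(A3) say that a good preconditioner exists and that the initial Fisher matrix is comparable to the Hessian. Condition (A4) only sets the finite-difference step.

Let $N^*$ be the smallest query budget with which some $K$-pass algorithm achieves $\Delta(\widehat X)\le\varepsilon$ with probability at least $2/3$ on every problem in $\mathcal P(\Lambda)$. The algorithm knows $\Lambda$ but not $\Gamma$. Define

$$
\tau_r=n+\sum_{i>r}\Lambda_i,\qquad
\Psi(r)=\frac{nr^2}{K}+\frac{m^2n\tau_r}{\varepsilon},\qquad
\Psi^*=\min_{1\le r\le n}\Psi(r).
$$

### 3.3 Leave-One-Out Estimates

**Definition 3.3 (RLOO).** Let $\varphi:\mathbb R^D\to\mathbb R$, $\delta>0$ and $1\le k\le D$. Draw independent $u_1,\ldots,u_{k+1}\sim\mathcal N(0,I_D)$ and set

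$$
y_j=\frac1\delta\Big(\varphi(\delta u_j)-\frac1{k+1}\sum_i\varphi(\delta u_i)\Big),\qquad
p=\sum_jy_ju_j,\qquad q=\sum_jy_j^2.
$$

The outputs are

$$
\hat g=\frac pk,\qquad Z=\frac{pp^\top-qI}{k(k+1)}.
$$

Here $\hat g$ is the usual RLOO gradient, and $Z$ needs no further queries.

**Proposition 3.4.** Let $h=\nabla\varphi(0)$. Let $\hat g^\circ,Z^\circ$ be the outputs for the function $u\mapsto\langle h,u\rangle$ with the same perturbations. Then

$$
\mathbb E\hat g^\circ=h,\qquad \mathbb E\|\hat g^\circ\|^2\le\frac{3D}k\|h\|^2,\qquad \mathbb EZ^\circ=hh^\top, \tag{1}
$$

$$
\mathbb E(Z^\circ)^2\preceq\frac{CD}{k^2}\|h\|^4I+\frac{CD}k\|h\|^2hh^\top,\qquad
\big(\mathbb E\|Z^\circ\|^j\big)^{1/j}\le\frac{Cj^2D}k\|h\|^2\quad(j\ge1). \tag{2}
$$

If $\nabla\varphi$ is $L$-Lipschitz, then

$$
\mathbb E\|\hat g-\hat g^\circ\|^2\le CD^3\delta^2L^2,\qquad
\mathbb E\|Z-Z^\circ\|\le CD^3\delta L(\|h\|+\delta L). \tag{3}
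$$

The proof is in Appendix A.

## 4 Methods

### 4.1 Damped Low-Rank Curvature

Let $g$ be the first column of $\nabla\ell(0;\xi)$, and let $F=\mathbb Egg^\top$. By (A1)–(A3),

$$
\Gamma/\beta\preceq F\preceq2\beta\Gamma. \tag{4}
$$

One column therefore determines a preconditioner for all $m$ columns. We seek $B=\rho I+AA^\top$ within a constant factor of $F+\rho I$.

The method starts with a large damping $\lambda$ and halves it at each stage. It keeps an approximation $B$ of $F+\lambda I$ and an approximation $W$ of $\Omega^\top F\Omega+\lambda I$, where $\Omega$ is a thin Gaussian sketch. These matrices rescale $g$ and $\Omega^\top g$, so that each stage only has to estimate a matrix of bounded norm and trace $O(r)$ to constant accuracy.

### 4.2 Algorithm

Given $r$, set

$$
k=\min(K-1,n),\qquad \rho=\tau_r/r,\qquad s=\lceil Cr\rceil,\qquad \iota=\log(2n\Lambda_1),\qquad \delta=c\varepsilon(d\Lambda_1)^{-6},
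$$

$$
\eta=\frac{c\varepsilon k}{dmr},\qquad
T_0=\frac{nr^2}{k^2}+\frac{nr}k,\qquad
T_1=\lceil C\iota^6T_0\rceil,\qquad
T_2=\Big\lceil\frac{C\rho}\eta\log\frac1\varepsilon\Big\rceil.
$$

The constants are chosen in the order $s,T_1,\eta,T_2,\delta$. Note that $1\le\rho\le2n\Lambda_1$. Let $J\le C\iota$ be the least integer with $2^J\rho\ge40\beta n\Lambda_1$.

**Algorithm 1**

*Phase I: curvature.*

1. Draw $\Omega\in\mathbb R^{n\times s}$ with i.i.d. $\mathcal N(0,1/s)$ entries. Set $\lambda=2^J\rho$, $B=\lambda I_n$ and $W=\lambda I_s$.
2. Repeat the following $J$ times.
   - Let $P=\begin{bmatrix}B^{-1/2}\\ W^{-1/2}\Omega^\top\end{bmatrix}$.
   - For each of $T_1$ fresh samples, apply RLOO to $u\mapsto\ell(P^\top ue_1^\top;\xi)$ on $\mathbb R^{n+s}$. Let $\bar Z$ be the average of the outputs $Z$. Store only its blocks $\bar Z_{12}\in\mathbb R^{n\times s}$ and $\bar Z_{22}\in\mathbb R^{s\times s}$.
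   - Set $\lambda\leftarrow\lambda/2$ and $\widehat Y\leftarrow B^{1/2}\bar Z_{12}W^{1/2}$.
   - Set $W\leftarrow W^{1/2}\bar Z_{22}W^{1/2}+\lambda I$. Return $0$ if $W$ is not positive definite.
   - Set $A\leftarrow\widehat YW^{-1/2}$ and $B\leftarrow\lambda I+AA^\top$.

*Phase II: training.*

3. Set $X_0=0$ and draw $T$ uniformly from $\{T_2,\ldots,2T_2-1\}$.
4. For $t=0,\ldots,T-1$, apply RLOO to $U\mapsto\ell(X_t+B^{-1/2}U;\xi)$ with a fresh sample, and set $X_{t+1}=X_t-\eta B^{-1/2}\hat g$.
5. Return $X_T$.

**Memory Complexity.** The matrices $B^{\pm1/2}$ are applied through a singular value decomposition of $A$, and $P$ is never formed. If perturbations are regenerated from seeds as in MeZO, the method stores $O(nr)$ numbers besides $X$.

### 4.3 Convergence Analysis

**Theorem 4.1.** For every $1\le r\le n$ and every problem in $\mathcal P(\Lambda)$, Algorithm 1 reaches excess loss at most $\varepsilon$ with probability at least $2/3$. Its number of queries is at most

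$$
C\Big(\frac{nr^2}K+nr\Big)\log^7(2n\Lambda_1)+\frac{Cm^2n\tau_r}\varepsilon\log\frac1\varepsilon.
$$

The proof is in Appendix B.

## 5 Minimax Optimality

### 5.1 Lower Bound

The hard problems are least-squares problems. A sample is a matrix $a\in\mathbb R^{n\times m}$ with mean $\Theta$ and independent Gaussian columns of covariance $\Gamma$. We take

$$
\ell(X;a)=\tfrac12(1-\langle a,X\rangle)^2,\qquad \Gamma=I+\gamma GG^\top,\qquad G\in\mathbb R^{n\times r}. \tag{5}
$$

This is squared-loss classification of two Gaussians with means $\pm\Theta$.

**Theorem 5.1.** There are absolute constants $n_0$ and $c>0$ such that, for $n\ge n_0$ and all $1\le r\le n$,

$$
N^*\ge c\max\left\{\frac{m^2n^2}\varepsilon,\ \min\Big(\frac{nr^2}{K\log^2n},\ \frac{m^2nr\Lambda_r}\varepsilon\Big)\right\}.
$$

The bound holds already for the members of $\mathcal P(\Lambda)$ of the form (5). The first term holds even if $\Gamma=I$ is known.

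The proof is in Appendix C. Its main step, Lemma C.3, bounds the effective number of directions in $\mathbb R^n$ along which $N$ queries can resolve $\Theta$. In the relevant range this number is at most

$$
\frac{C\varepsilon N}{m^2r\Lambda_r}+\frac{C\log(2N)\sqrt{nNK}}r.
$$

The first term is what the algorithm gains by averaging out the noise from the sharp directions. The second is what it gains by learning to avoid them. Success requires a constant fraction of all $n$ directions.

### 5.2 Main Result

**Theorem 5.2.** For $n\ge n_0$ and all $m$, $\Lambda$, $K\ge2$ and $\varepsilon\le1/48$,

$$
\frac{c\,\Psi^*}{\log^2n}\ \le\ N^*\ \le\ C\,\Psi^*\log^7\frac{n\Lambda_1}\varepsilon.
$$

**Corollary 5.3.** For $n\ge n_0$, the minimax complexities are as follows, up to logarithmic factors.

| Setting | Forward passes |
|---|---|
| (a) $\Gamma$ known, any $\Lambda$ and $K$ | $d^2/\varepsilon$ |
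| (b) $m=1$, $\Lambda_i=\kappa$ | $\min\{\kappa d^2/\varepsilon,\ d^3/K+d^2/\varepsilon\}$ |
| (c) $m=1$, $\Lambda_i=\max(1,\kappa i^{-b})$, $\kappa\ge1$, fixed $b>1$ | $d^2/\varepsilon+d\bar r^2/K$, where $\bar r=\min\{d,(\kappa K/\varepsilon)^{1/(1+b)}\}$ |
| (d) $n\le m^2K/\varepsilon$, any $\Lambda$ | $d^2/\varepsilon$ |

Both statements are proved in Appendix D.

Row (b) has a threshold. Isotropic ZO-SGD is optimal for $\kappa\le\varepsilon d/K$. In that range, momentum, variance reduction and covariance adaptation cannot improve the linear dependence on $\kappa$. Above the threshold, it is optimal to learn the full curvature matrix. For $\kappa=d$ and constant $\varepsilon$, the cost is $\widetilde\Theta(d^3)$ with two passes per sample and $\widetilde\Theta(d^2)$ with $d$ passes.

Row (c) shows that a decaying spectrum calls for an intermediate rank, which grows with $K$. Row (d) quantifies the value of the block structure in [3]. If that structure holds for a square layer, learning the curvature costs only logarithmic factors, even with $K=2$.

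## 6 Conclusions

In the model studied here, curvature of rank $r$ costs $\widetilde\Theta(nr^2/K)$ forward passes. Up to logarithms, the best strategy is to choose $r$, learn a damped preconditioner of that rank, and run preconditioned ZO-SGD.

The lower bound extends to every class that contains the problems (5) used in its proof. The upper bound needs a fixed metric comparable to both the Hessian and the initial Fisher matrix, and it uses the envelope $\Lambda$. It is not a guarantee for nonconvex LLM losses or for LOREN's own update rule. The exact logarithmic factors and the least memory needed for the optimal rate remain open.

# Appendix

## A Proof of Proposition 3.4

The matrix $\mathcal W=\sum_j(u_j-\bar u)(u_j-\bar u)^\top$ is Wishart with $k$ degrees of freedom. For the linear function we have $p^\circ=\mathcal Wh$ and $q^\circ=h^\top\mathcal Wh$. Claims (1) and (2) are trivial if $h=0$, so let $e=h/\|h\|$. In distribution,

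$$
q^\circ=\|h\|^2\chi,\qquad p^\circ=\sqrt{q^\circ}\,v,\qquad v=\sqrt\chi\,e+\omega,
$$

where $\chi\sim\chi_k^2$ and $\omega\sim\mathcal N(0,I-ee^\top)$ are independent. Hence $\mathbb Ep^\circ=kh$ and $\mathbb E\|p^\circ\|^2=k(D+k+1)\|h\|^2$. Also,

$$
Z^\circ=\frac{\|h\|^2\chi}{k(k+1)}(vv^\top-I),\qquad
\mathbb E[vv^\top-I\mid\chi]=(\chi-1)ee^\top.
$$

Since $\mathbb E\chi(\chi-1)=k(k+1)$, this proves (1).

For the first part of (2), use $(vv^\top-I)^2\preceq\|v\|^2vv^\top+I$ and

$$
\mathbb E[\|v\|^2vv^\top\mid\chi]=\chi(\chi+D-1)ee^\top+(\chi+D+1)(I-ee^\top),
$$

together with $\|\chi\|_{L^j}\le Cjk$ and $k\le D$. For the second part, note that $\|Z^\circ\|\le\|h\|^2\chi(\|v\|^2+1)/k^2$ and $\|v\|^2\sim\chi^2_{k+D-1}$, and apply Cauchy–Schwarz.

For (3), let $u_*=\max_j\|u_j\|$. Smoothness gives $|y_j-y_j^\circ|\le\delta Lu_*^2$, and we have $|y_j^\circ|\le2\|h\|u_*$. Therefore

$$
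\|\hat g-\hat g^\circ\|\le2\delta Lu_*^3,\qquad
\|Z-Z^\circ\|\le C\delta L(\|h\|+\delta L)(1+u_*^6).
$$

Since $k\le D$, we have $\mathbb Eu_*^6\le CD^3$. ∎

## B Convergence Analysis

We use two published inequalities, both with absolute constants.

**Sample covariance [18].** If $\widehat\Sigma$ is the empirical second moment of $s$ independent $\mathcal N(0,\Sigma)$ vectors, then

$$
\mathbb E\|\widehat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/s}+\operatorname{tr}\Sigma/s\Big). \tag{6}
$$

**Matrix sums [19].** For independent, centered, symmetric $D\times D$ random matrices $S_t$,

$$
\mathbb E\Big\|\sum_tS_t\Big\|\le C\sqrt{\log(2D)}\,\Big\|\sum_t\mathbb ES_t^2\Big\|^{1/2}+C\log(2D)\Big(\mathbb E\max_t\|S_t\|^2\Big)^{1/2}. \tag{7}
$$

### B.1 The Curvature Phase

**Lemma B.1.** With probability at least $0.85$, Phase I ends with

$$
I\preceq B\preceq12\beta\rho\Gamma,\qquad \operatorname{tr}(B^{-1}\Gamma)\le12\beta r. \tag{8}
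$$

*Proof.* The choice of $\rho$ and (4) give

$$
\operatorname{tr}\big(\Gamma(\Gamma+\rho I)^{-1}\big)\le2r,\qquad
\operatorname{tr}\big(F(F+\lambda I)^{-1}\big)\le(1+2\beta)r\quad(\lambda\ge\rho). \tag{9}
$$

*The sketch.* Apply (6) with $\Sigma=F(F+\rho I)^{-1}$ and $\widehat\Sigma=\Sigma^{1/2}\Omega\Omega^\top\Sigma^{1/2}$. For a large enough constant in $s$, we have $\|\widehat\Sigma-\Sigma\|\le1/2$ with probability at least $0.95$. On this event,

$$
F^{1/2}\Omega\Omega^\top F^{1/2}+\lambda I\succeq\tfrac12(F+\lambda I)
$$

holds at $\lambda=\rho$, and hence for all $\lambda\ge\rho$. Since $\mathbb E\|\Omega\|_F^2=n$, we also have $\|\Omega\|^2\le20n$ with probability at least $0.95$. Fix an $\Omega$ with both properties.

Define

$$
Y=F\Omega,\qquad W_\lambda=\Omega^\top F\Omega+\lambda I,\qquad B_\lambda=\lambda I+YW_\lambda^{-1}Y^\top.
$$

By the Woodbury identity,

$$
F-YW_\lambda^{-1}Y^\top=\lambda F^{1/2}\big(F^{1/2}\Omega\Omega^\top F^{1/2}+\lambda I\big)^{-1}F^{1/2}.
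$$

For $\lambda\ge\rho$, this matrix lies between $0$ and $2\lambda I$. Thus

$$
\tfrac13(F+\lambda I)\preceq B_\lambda\preceq F+\lambda I. \tag{10}
$$

Call $(B,W)$ *$\lambda$-good* if $\frac12B_\lambda\preceq B\preceq2B_\lambda$ and $\frac12W_\lambda\preceq W\preceq2W_\lambda$. The initial pair is good, because the initial damping is at least $\max(\|F\|,\|\Omega^\top F\Omega\|)$. We show that a stage turns a $2\lambda$-good pair into a $\lambda$-good pair, except with probability $1/(20J)$.

*Estimation error.* Condition on a $2\lambda$-good pair. The function given to RLOO has gradient $h=Pg$ at zero, and its dimension is $D=n+s\le Cn$. The diagonal blocks of $\mathbb Ehh^\top=PFP^\top$ are at most $6I$ and $2I$. Together with (9) and (10), this gives

$$
\|PFP^\top\|\le8,\qquad \operatorname{tr}(PFP^\top)\le Cr,\qquad \|P\|^2\le8\beta.
$$

By (A3), $\|\langle x,h\rangle\|_{L^j}\le Cj\|\langle x,h\rangle\|_{L^2}$ for every $x$. Minkowski's inequality over the coordinates gives $(\mathbb E\|h\|^{2j})^{1/j}\le Cj^2r$. Cauchy–Schwarz then gives $\mathbb E[\|h\|^2hh^\top]\preceq CrI$. By (2),

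$$
\|\mathbb E(Z^\circ)^2\|\le CT_0,\qquad (\mathbb E\|Z^\circ\|^j)^{1/j}\le Cj^4T_0.
$$

We bound the maximum in (7) using $j=\max(2,\log T_1)$, and we add the finite-difference error (3). This yields

$$
\mathbb E\|\bar Z-PFP^\top\|\le C\sqrt{\frac{\iota T_0}{T_1}}+\frac{C\iota T_0\log^4T_1}{T_1}+Cn^3\delta d\Lambda_1\big(\sqrt r+\delta d\Lambda_1\big).
$$

Since $1\le T_0\le2n^3$, the constants in $T_1$ and $\delta$ can make the right side any small multiple of $1/\iota$. By Markov's inequality, the error is at most $10^{-3}$, except with probability $1/(20J)$.

*The update.* Suppose the error is at most $10^{-3}$, and denote the new pair by $(B_+,W_+)$. The old pair satisfies $W\preceq4W_\lambda$ and $B\preceq12B_\lambda$. Hence

$$
0.996\,W_\lambda\preceq W_+\preceq1.004\,W_\lambda.
$$

For every $x\in\mathbb R^n$,

$$
\|W_+^{-1/2}(\widehat Y-Y)^\top x\|\le10^{-3}\,\|W_+^{-1/2}W^{1/2}\|\,\|x\|_B\le0.007\|x\|_{B_\lambda}.
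$$

Moreover, $\|W_+^{-1/2}Y^\top x\|$ and $\|W_\lambda^{-1/2}Y^\top x\|$ differ by at most $0.003\|x\|_{B_\lambda}$. Since $\|x\|_{B_+}^2=\lambda\|x\|^2+\|W_+^{-1/2}\widehat Y^\top x\|^2$, the triangle inequality gives

$$
\big|\|x\|_{B_+}-\|x\|_{B_\lambda}\big|\le0.01\|x\|_{B_\lambda}.
$$

The new pair is therefore $\lambda$-good.

A union bound shows that, with probability at least $0.85$, the final matrix satisfies $\frac16(F+\rho I)\preceq B\preceq2(F+\rho I)$. By construction $B\succeq\rho I$. Now (8) follows from (4), (9), $\Gamma\succeq I$ and $\rho\ge1$. ∎

### B.2 The Training Phase

**Lemma B.2.** If $B$ satisfies (8), then Phase II gives $\mathbb E\Delta(X_T)\le\varepsilon/50$.

*Proof.* Let $X^*$ be the minimizer, $V_t=\|X_t-X^*\|_B^2$ and $\Delta_t=\Delta(X_t)$. Write $\mathbb E_t$ for expectation given $X_t$. By (A1) and (8), with $c_1=1/(24\beta^2)$,

$$
2\langle\nabla f(X_t),X_t-X^*\rangle\ge2\Delta_t+2c_1V_t/\rho,\qquad V_0\le C\rho.
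$$

Here RLOO estimates $h=B^{-1/2}\nabla\ell(X_t;\xi)$. Summing (A2) over an orthonormal basis gives

$$
\mathbb E_t\|h\|_F^2\le\beta(1+\Delta_t)\,m\operatorname{tr}(B^{-1}\Gamma)\le Cmr(1+\Delta_t).
$$

By (3) and (A4), $\mathbb E_t\|\hat g-\hat g^\circ\|_F^2\le\nu^2:=C\delta^2d^5\Lambda_1^2$. Expanding the square and using (1),

$$
\mathbb E_tV_{t+1}\le V_t-2\eta\Delta_t-\frac{2c_1\eta}\rho V_t+2\eta\nu\sqrt{V_t}+\eta^2\Big(\frac{Cdmr}k(1+\Delta_t)+2\nu^2\Big).
$$

Use $2\nu\sqrt{V_t}\le c_1V_t/\rho+\rho\nu^2/c_1$. The choices of $\eta$ and $\delta$ ensure that $C\eta dmr/k\le\varepsilon/200$ and $(\rho/c_1+2\eta)\nu^2\le\varepsilon/200$. Thus

$$
\mathbb E_tV_{t+1}\le(1-c_1\eta/\rho)V_t-\eta\Delta_t+\eta\varepsilon/100. \tag{11}
$$

Dropping the term $-\eta\Delta_t$ and iterating gives $\mathbb EV_{T_2}\le C'\rho\varepsilon$, where $C'$ does not grow with the constant in $T_2$. Summing (11) over $T_2\le t<2T_2$ then gives

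$$
\mathbb E\Delta(X_T)\le\frac{C'\rho\varepsilon}{\eta T_2}+\frac\varepsilon{100}\le\frac\varepsilon{50}.\qquad∎
$$

### B.3 Proof of Theorem 4.1

By Lemmas B.1 and B.2 and Markov's inequality, the failure probability is at most $0.15+0.02$. Each sample is used $k+1\le K$ times, and there are at most $(k+1)(JT_1+2T_2)$ queries. The stated count follows from $\rho r=\tau_r$ and $nr^2/k\le2nr^2/K+nr$. ∎

## C Lower Bound

### C.1 The Prior and the Likelihood

Let $r\le n/2$. In (5), draw $G$ with i.i.d. $\mathcal N(0,1)$ entries. Independently, draw $\Theta$ with i.i.d. $\mathcal N(0,\alpha)$ entries. Set

$$
\alpha=\frac{24\varepsilon}d\le\frac1{2d},\qquad \sigma=\frac\alpha m,\qquad 0\le\gamma\le\frac{\Lambda_r-1}{9n}.
$$

The objective is $f(X)=\frac12(1-\langle\Theta,X\rangle)^2+\frac12\|X\|_\Gamma^2$. Let $\psi=\operatorname{tr}(\Theta^\top\Gamma^{-1}\Theta)$, and define

$$
\mathcal E=\{\|G\|\le3\sqrt n,\ \ \|\Theta\|_F\le1,\ \ \psi\ge\alpha d/3\}.
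$$

The matrix $\Gamma$ is the identity on a subspace of dimension at least $n/2$. So $\psi/\alpha$ dominates a chi-square variable with at least $d/2$ degrees of freedom. Standard Gaussian tail bounds give $\mathbb P(\mathcal E)\ge0.9$ for $n\ge n_0$. We take $n_0\ge1200$.

On $\mathcal E$ the problem belongs to $\mathcal P(\Lambda)$:

- The first $r$ eigenvalues of $\Gamma$ lie in $[1,\Lambda_r]$, and the others equal $1$.
- Both $\nabla^2f[U,U]$ and $\mathbb E\langle a,U\rangle^2$ equal $\|U\|_\Gamma^2+\langle\Theta,U\rangle^2\le2\|U\|_\Gamma^2$. Since $f(0)=1/2$ and $\nabla\ell(0;a)=-a$ is Gaussian, (A1) and (A3) hold.
- Every real Gaussian $z$ satisfies $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. Cauchy–Schwarz therefore gives $\mathbb E\langle\nabla\ell(X;a),U\rangle^2\le12f(X)\|U\|_\Gamma^2$, which implies (A2).
- The constant $L(a)=\|a\|_F^2$ has $L^2$ norm at most $\sqrt3(d\Lambda_1+1)$, which gives (A4).

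We strengthen the oracle so that query $t$, denoted $(U_t,i_t)$, returns $y_t=\langle U_t,a_{i_t}\rangle$. We condition on the algorithm's random seed. All bounds on $Q$ below are uniform in that seed.

We may assume that there are exactly $N\ge1$ queries, and that the queries to each sample are linearly independent. A dependent query has a known answer and can be replaced by a nonzero query to an otherwise unused sample.

Write $t\sim t'$ if $i_t=i_{t'}$. Within each sample, apply Gram–Schmidt to the queries in time order, using $\langle\cdot,\cdot\rangle_\Gamma$. Call the resulting matrices $w_t$, and put

$$
\zeta_t=\langle w_t,a_{i_t}-\Theta\rangle.
$$

Let $\mathcal F_t$ be generated by $\Theta,G,y_1,\ldots,y_t$. The queries depend only on earlier answers. So, given $\mathcal F_{t-1}$, the samples are independent Gaussians conditioned on their past measurements. It follows that $w_t$ is $\mathcal F_{t-1}$-measurable and that $\zeta_t$ is conditionally standard normal. Since $\|w_t\|_\Gamma=1$,

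$$
\|w_t\|_F\le1,\qquad \gamma\|w_t^\top G\|_F^2\le1. \tag{12}
$$

Define

$$
\mathcal M=\sum_t\operatorname{vec}(w_t)\operatorname{vec}(w_t)^\top,\qquad M=\sum_tw_tw_t^\top,
$$

$$
R=(I+\sigma M)^{-1},\qquad Q=I-R=\sigma MR.
$$

The matrix $M$ is the sum of the $m$ diagonal blocks of $\mathcal M$. The quantity $\operatorname{tr}Q$ is the effective number of resolved directions from Section 5.1. By (12),

$$
\gamma\operatorname{tr}(G^\top MG)\le N. \tag{13}
$$

Fixing the transcript $y=(y_1,\ldots,y_N)$ fixes all queries. Let $H=I_m\otimes\Gamma$, and let the columns of $\mathcal U_i$ be the vectorized queries to sample $i$. Multiplying the conditional densities and grouping by sample gives the likelihood

$$
\mathcal L(y\mid\Theta,G)=\prod_i\mathcal N\big(y^{(i)};\ \mathcal U_i^\top\operatorname{vec}\Theta,\ \mathcal U_i^\top H\mathcal U_i\big).
$$

Sample $i$ contributes $\mathcal M_i=\mathcal U_i(\mathcal U_i^\top H\mathcal U_i)^{-1}\mathcal U_i^\top$ to $\mathcal M$. We have $\mathcal M_i\preceq H^{-1}\preceq I$ and $\mathrm d\mathcal M_i=-\mathcal M_i(\mathrm dH)\mathcal M_i$.

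Now differentiate in $G$, with $y$ and $\Theta$ fixed. With sums taken over ordered pairs,

$$
\mathrm d\log\mathcal L=\tfrac12\sum_{t\sim t'}(\zeta_t\zeta_{t'}-\mathbf 1_{t=t'})\operatorname{tr}(w_t^\top\mathrm d\Gamma\,w_{t'}),
$$

$$
\operatorname{tr}(w_t^\top\mathrm d\Gamma\,w_{t'})=\gamma\big\langle\mathrm dG,(w_tw_{t'}^\top+w_{t'}w_t^\top)G\big\rangle.
$$

Therefore

$$
S:=\nabla_G\log\mathcal L=\gamma\sum_{t\sim t'}(\zeta_t\zeta_{t'}-\mathbf 1_{t=t'})\,w_tw_{t'}^\top G, \tag{14}
$$

$$
\mathrm dM=-\gamma\sum_{t\sim t'}\big\langle\mathrm dG,(w_tw_{t'}^\top+w_{t'}w_t^\top)G\big\rangle\,w_tw_{t'}^\top. \tag{15}
$$

### C.2 Success Requires Many Resolved Directions

**Lemma C.1.** If $\mathbb E\operatorname{tr}Q\le n/50$, then the algorithm does not succeed with probability $2/3$ on every problem in $\mathcal E$.

*Proof.* Given $(y,G)$, the matrix $\Theta$ is Gaussian with covariance $\alpha(I+\alpha\mathcal M)^{-1}\preceq\alpha I$. Let $\widehat\Theta$ be its conditional mean. The Schur complement formula and convexity of the trace inverse give

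$$
\operatorname{tr}(I+\alpha\mathcal M)^{-1}\ge\sum_{j=1}^m\operatorname{tr}(I+\alpha[\mathcal M]_{jj})^{-1}\ge m\operatorname{tr}R.
$$

Hence

$$
\mathbb E\|\widehat\Theta\|_F^2=\alpha d-\alpha\,\mathbb E\operatorname{tr}(I+\alpha\mathcal M)^{-1}\le\alpha m\,\mathbb E\operatorname{tr}Q.
$$

Let $U=\widehat X/\|\widehat X\|_F$, with $U=0$ if $\widehat X=0$. Since $U$ is a function of $y$,

$$
\mathbb E\langle\Theta,U\rangle^2\le\mathbb E\|\widehat\Theta\|_F^2+\alpha\le\alpha(d/50+1). \tag{16}
$$

The algorithm's improvement satisfies

$$
f(0)-f(\widehat X)\le\langle\Theta,\widehat X\rangle-\tfrac12\|\widehat X\|_F^2\le\tfrac12\langle\Theta,U\rangle^2.
$$

On $\mathcal E$ we have $\psi\le1$, so the best possible improvement is

$$
f(0)-\min f=\frac\psi{2(1+\psi)}\ge\frac{\alpha d}{12}=2\varepsilon.
$$

Success on $\mathcal E$ therefore forces $\langle\Theta,U\rangle^2\ge2\varepsilon=\alpha d/12$. By (16), this has probability at most $12/50+12/d\le1/4$. An algorithm that succeeds on every problem in $\mathcal E$ would make it at least $0.9\cdot2/3$. ∎

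### C.3 Bound on the Score

**Lemma C.2.** $\displaystyle\mathbb E\|R^{1/2}S\|_F^2\le\frac{12\gamma Kn}\sigma\log^2(2N)$.

*Proof.* Define the $\mathcal F_{t-1}$-measurable quantities

$$
R_t=\Big(I+\sigma\sum_{t'\le t}w_{t'}w_{t'}^\top\Big)^{-1},\qquad
\pi_t=\|R_t^{1/2}w_t\|_F^2,\qquad
z_t=\sum_{t'<t,\ t'\sim t}\zeta_{t'}w_{t'}.
$$

The matrices $R_t$ decrease from $R_0=I$ to $R_N=R$. The inequality $1-x\le-\log x$ gives

$$
\sigma\pi_t=\operatorname{tr}\big(I-R_t^{1/2}R_{t-1}^{-1}R_t^{1/2}\big)\le\log\det R_t^{-1}-\log\det R_{t-1}^{-1}.
$$

Since $\sigma\|M\|\le N$, we have on every sample path

$$
\sum_t\pi_t\le\Pi:=\frac n\sigma\log(2N).
$$

By (14), $S$ is the sum of the martingale differences

$$
D_t=\gamma\big[(\zeta_t^2-1)w_tw_t^\top+\zeta_t(w_tz_t^\top+z_tw_t^\top)\big]G.
$$

Let $S_t$ denote the partial sums. Because $R_t$ is predictable and $R_t\preceq R_{t-1}$,

$$
\mathbb E\|R_t^{1/2}S_t\|_F^2\le\mathbb E\|R_{t-1}^{1/2}S_{t-1}\|_F^2+\mathbb E\|R_t^{1/2}D_t\|_F^2.
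$$

The variables $\zeta_t^2-1$ and $\zeta_t$ are conditionally uncorrelated, with variances $2$ and $1$. Using (12) and $\gamma GG^\top\preceq\Gamma$, we obtain

$$
\mathbb E\|R^{1/2}S\|_F^2\le2\gamma\,\mathbb E\sum_t\Big(\pi_t+\pi_t\|z_t\|_\Gamma^2+\|R_t^{1/2}z_t\|_F^2\Big). \tag{17}
$$

The first sum is at most $\Pi$.

For the second sum, orthonormality within a sample gives $\|z_t\|_\Gamma^2\le(K-1)\max_{t'}\zeta_{t'}^2$. Since $\mathbb Ee^{\zeta_t^2/4}=\sqrt2$, we have $\mathbb E\max_t\zeta_t^2\le4\log(2N)$. The second sum thus has expectation at most $4(K-1)\Pi\log(2N)$.

For the third sum, let $n_i(t)$ count the queries to sample $i$ up to time $t$, and set

$$
\Phi_t=\sum_i\big(K-n_i(t)\big)\Big\|R_t^{1/2}\sum_{t'\le t,\ i_{t'}=i}\zeta_{t'}w_{t'}\Big\|_F^2.
$$

At time $t$, replacing $R_{t-1}$ by $R_t$ increases no term. The coefficient of sample $i_t$ then drops by one, and its squared norm has conditional mean $\|R_t^{1/2}z_t\|_F^2+\pi_t$. Therefore

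$$
\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}-\|R_t^{1/2}z_t\|_F^2+(K-1)\pi_t.
$$

As $\Phi_0=0$ and $\Phi_N\ge0$, the third sum has expectation at most $(K-1)\Pi$.

The right side of (17) is thus at most $2\gamma K\Pi(1+4\log(2N))\le12\gamma K\Pi\log(2N)$. ∎

### C.4 Few Directions Can Be Resolved

**Lemma C.3.** If $\gamma>0$ and $K+\sqrt{\alpha NK}\le r/4$, then

$$
\mathbb E\operatorname{tr}Q\le\frac{2\sigma N}{\gamma r}+\frac{7\log(2N)\sqrt{nNK}}r.
$$

*Proof.* Fix $(y,\Theta)$ and consider the vector field $G\mapsto QG$ on $\mathbb R^{n\times r}$. As functions of $G$, this field, the likelihood and their first derivatives grow at most polynomially, because $\mathcal U_i^\top H\mathcal U_i\succeq\mathcal U_i^\top\mathcal U_i\succ0$. We may therefore integrate by parts against $e^{-\|G\|_F^2/2}\mathcal L(y\mid\Theta,G)$. Integrating next over $(y,\Theta)$ gives

$$
\mathbb E\operatorname{div}_G(QG)=\mathbb E\langle QG,G\rangle-\mathbb E\langle QG,S\rangle. \tag{18}
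$$

The estimates below show that all three terms are integrable.

*The right side.* We have $Q\preceq\sigma M$ and $QR^{-1}Q=\sigma^2M^2R\preceq\sigma M$. By (13),

$$
0\le\langle QG,G\rangle\le\frac{\sigma N}\gamma,\qquad
|\langle QG,S\rangle|\le\sqrt{\frac{\sigma N}\gamma}\,\|R^{1/2}S\|_F.
$$

By Lemma C.2, the right side of (18) is at most

$$
\frac{\sigma N}\gamma+\log(2N)\sqrt{12nNK}. \tag{19}
$$

*The divergence.* Put

$$
b_t=\sqrt\gamma\,w_t^\top G,\qquad b_t'=\sqrt\gamma\,w_t^\top RG,\qquad x_t=\|R^{1/2}w_t\|_F.
$$

We have $\mathrm d(QG)=Q\,\mathrm dG+\sigma R(\mathrm dM)RG$. A linear map of the form $E\mapsto\langle E,E_1\rangle E_2$ has trace $\langle E_1,E_2\rangle$. Hence (15) gives

$$
\operatorname{div}_G(QG)=r\operatorname{tr}Q-\sigma\sum_{t\sim t'}\big\langle w_tb_{t'}+w_{t'}b_t,\ Rw_tb_{t'}'\big\rangle. \tag{20}
$$

By (12), $\|b_t\|_F\le1$. Each inner product in (20) is therefore at most $(x_t+x_{t'})x_t\|b_{t'}'\|_F$ in absolute value.

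Let $\mathcal I$ be the set of query times of one sample, so that $|\mathcal I|\le K$. By Cauchy–Schwarz,

$$
\sum_{t,t'\in\mathcal I}(x_t+x_{t'})x_t\|b_{t'}'\|_F\le2\sqrt K\Big(\sum_{t\in\mathcal I}x_t^2\Big)\Big(\sum_{t\in\mathcal I}\|b_t'\|_F^2\Big)^{1/2}.
$$

To bound the last factor, write $b_t'=b_t-\sqrt\gamma\,w_t^\top QG$. Summing the diagonal blocks of $\mathcal M_i\preceq I$ gives $\sum_{t\in\mathcal I}w_tw_t^\top\preceq mI$. Also, $Q^2\preceq\sigma M$ and (13) give $\gamma\|QG\|_F^2\le\sigma N$. Thus

$$
\Big(\sum_{t\in\mathcal I}\|b_t'\|_F^2\Big)^{1/2}\le\sqrt K+\sqrt{m\sigma N}=\sqrt K+\sqrt{\alpha N}.
$$

Finally, $\sigma\sum_tx_t^2=\sigma\operatorname{tr}(RM)=\operatorname{tr}Q$. Summing over the samples yields

$$
\big|\operatorname{div}_G(QG)-r\operatorname{tr}Q\big|\le2\big(K+\sqrt{\alpha NK}\big)\operatorname{tr}Q\le\frac r2\operatorname{tr}Q.
$$

The left side of (18) is therefore at least $\frac r2\,\mathbb E\operatorname{tr}Q$. Comparing with (19) and using $2\sqrt{12}<7$ proves the lemma. ∎

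### C.5 Proof of Theorem 5.1

First take $\gamma=0$. By (12), $\operatorname{tr}Q\le\sigma N=24\varepsilon N/(m^2n)$. Lemma C.1 then gives

$$
N^*\ge\frac{m^2n^2}{1200\,\varepsilon}. \tag{21}
$$

Next let $r\le n/2$. If $\Lambda_r<2$, then $m^2nr\Lambda_r/\varepsilon\le m^2n^2/\varepsilon$. If $K>r/8$, then $nr^2/K\le4n^2$. In both cases (21) proves the claim.

Otherwise take $\gamma=(\Lambda_r-1)/(9n)\ge\Lambda_r/(18n)$, and suppose that

$$
N\le c\min\Big(\frac{nr^2}{K\log^2n},\ \frac{m^2nr\Lambda_r}\varepsilon\Big).
$$

For small $c$ we have $\alpha NK\le NK/n\le r^2/64$, so Lemma C.3 applies. Also, $\log(2N)\le4\log n$. Hence, for a small absolute constant $c$,

$$
\mathbb E\operatorname{tr}Q\le\frac{864\,\varepsilon N}{m^2r\Lambda_r}+28\sqrt c\,n\le(864c+28\sqrt c)\,n\le\frac n{50}.
$$

By Lemma C.1, $N$ queries do not suffice.

For $r>n/2$, apply the result at $r'=\lfloor n/2\rfloor$, and use $r'\ge r/3$ and $\Lambda_{r'}\ge\Lambda_r$. ∎

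## D Minimax Complexity

### D.1 Proof of Theorem 5.2

The upper bound follows from Theorem 4.1, since $nr\le m^2n\tau_r/\varepsilon$.

For the lower bound, define

$$
\mu=\max\left\{\frac{m^2n^2}\varepsilon,\ \max_{1\le r\le n}\min\Big(\frac{nr^2}{K\log^2n},\ \frac{m^2nr\Lambda_r}\varepsilon\Big)\right\}.
$$

Theorem 5.1 gives $N^*\ge c\mu$. Let $r_0$ be the largest $r\le n$ with $nr^2/(K\log^2n)\le\mu$. It exists because $r=1$ qualifies. For every $i>r_0$, the definition of $\mu$ forces $m^2n\Lambda_i/\varepsilon\le\mu/i$. Therefore

$$
\Psi^*\le\Psi(r_0)\le\mu\log^2n+\mu+\mu\sum_{i=2}^n\frac1i\le3\mu\log^2n.\qquad∎
$$

### D.2 Proof of Corollary 5.3

**(a)** The lower bound is (21). For the upper bound, take $r=n$, so that $\rho=1$. Then $B=\Gamma$ satisfies (8), and Lemma B.2 applies without Phase I.

**(b)** If $r\le d/2$, then $\Psi(r)\ge\kappa d^2/(2\varepsilon)$. If $r>d/2$, then $\Psi(r)\ge d^3/(4K)+d^2/\varepsilon$. The choices $r=1$ and $r=d$ match these bounds up to constants. For $r=1$, the isotropic matrix $B=\rho I$ already satisfies (8), so isotropic ZO-SGD attains the first branch.

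**(c)** Constants here may depend on $b$. We have $\tau_r\le2d+C\kappa r^{1-b}$ and $\tau_d=d$. The choice $r=\lceil\bar r\rceil$ gives the upper bound.

For the lower bound, $\Psi(r)\ge d^2/\varepsilon$ always holds. If $r\ge\bar r/4$, then $\Psi(r)\ge d\bar r^2/(16K)$. If $r<\bar r/4$, then $\tau_r\ge c\kappa\bar r^{1-b}\ge c\varepsilon\bar r^2/K$, so again $\Psi(r)\ge cd\bar r^2/K$.

**(d)** We have $d^2/\varepsilon\le\Psi^*\le\Psi(n)=n^3/K+d^2/\varepsilon\le2d^2/\varepsilon$. ∎
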